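# Dense Local Minima in the Parameter Tuning of a Univariate Trust Region Method with Linear Models

Claude

*Autonomous unpublished manuscript*

Trust region parameters are often tuned by minimizing an evaluation count with a derivative-free method. We ask whether this objective becomes smooth once the noise due to a finite test set is averaged out. We consider the basic trust region method with linear models in one variable, on an open parameter region that contains the tuned values reported by Gao, Cao, and Yang. For almost every starting point that leads to a nondegenerate minimizer, the count at tolerance $\varepsilon$ is asymptotic to $C\log(1/\varepsilon)$, where $C$ is an explicit function of the parameters alone. This function is continuous, is almost nowhere differentiable, and has a dense set of local minimizers. For $f(x)=x^2/2$ with a uniformly distributed starting point, the expected count has $\varepsilon^{-2+o(1)}$ separate local minima in every nonempty, relatively compact open set of the two relevant parameters. The exponent 2 is exact.

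## 1. Introduction

Gao, Cao, and Yang [1] analyze a derivative-free trust region algorithm under their Assumption (A1), which requires a Lipschitz continuous Hessian. Following Audet and Orban [2], they then turn to the tuning problem

$$\min_s\ \psi(s)=\sum_{i\in P}\phi_i(s),\qquad s=(\eta_0,\eta_1,\zeta,\varsigma). \tag{1}$$

Here $\phi_i(s)$ is the number of function evaluations that the basic trust region method with parameters $s$ spends on test problem $i$. For the CPU time version of (1), they report $s^*\approx(0.2387,\,0.9235,\,0.3525,\,2.3043)$.

On a finite test set $\psi$ is integer valued, so it is not a smooth function. One may hope that this is only a sampling effect, and that a smooth objective with few local minimizers emerges when the starting points are averaged out. We show that this hope fails already for $f(x)=x^2/2$.

*1.1. The Method Being Tuned.* We study Algorithm 16 of [1] in one variable, with the linear Taylor model and full steps.

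**Algorithm 1.** Choose $x_0\in\mathbb R$ and $\Delta_0>0$. For $k=0,1,\dots$, as long as $f'(x_k)\ne0$, do the following.

*Step 1.* Put $p_k=-\Delta_k\operatorname{sgn}f'(x_k)$ and $\rho_k=\dfrac{f(x_k)-f(x_k+p_k)}{\Delta_k|f'(x_k)|}$.

*Step 2.* If $\rho_k<\eta_0$, reject the step: $x_{k+1}=x_k$ and $\Delta_{k+1}=\zeta\Delta_k$.

*Step 3.* Otherwise $x_{k+1}=x_k+p_k$. Put $\Delta_{k+1}=\Delta_k$ if $\rho_k<\eta_1$, and $\Delta_{k+1}=\varsigma\Delta_k$ if $\rho_k\ge\eta_1$.

Let $\phi_\varepsilon$ be the first $k$ with $\Delta_k\le\varepsilon$. It is the number of trial points evaluated. The following assumption, which $s^*$ satisfies, is in force throughout.

*Assumption (B).* $0<\eta_0<1/2$, $\ 0<\zeta<1/2$, $\ 0<1-\eta_1<\zeta(1-\eta_0)$, and $\varsigma>1$.

To avoid counting a flat set of minimizers many times, we count local minima as follows.

**Definition 2.** A compact set $Q$ is a *well* of a function if the function attains its minimum over $Q$, and attains it at no boundary point of $Q$.

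*1.2. Parameter Tuning.* The sensitivity of trust region methods to $s$ was studied numerically in [1–3]. Work on data-driven tuning gives sample size bounds for piecewise structured losses [4] and hardness results on specially constructed instances [5]. Fractal boundaries between convergent and divergent step sizes of gradient descent have been observed numerically [6, 7]. Our question concerns the exact expected cost on one fixed convex problem.

*1.3. Parameter Dependence in Expanding Maps.* Algorithm 1 turns out to iterate a piecewise linear expanding map, and the closest earlier results come from that field.

Klages and Dorfman [8] found fractal parameter dependence for such maps. Keller, Howard, and Klages [9] give the modulus of continuity $t\log(1/t)$ for their averages. De Lima and Smania [10] treat transversal one-parameter families of unimodal maps. They express difference quotients of averages by sums along the critical orbit, and deduce, under a nondegeneracy condition, that the averages are not Lipschitz on any set of positive measure. At the boundary value $\zeta=1/2$, our map is a rescaling of the symmetric doubling map of Dajani and Kalle [11]. They show that its digit frequency is monotone on each of a family of parameter intervals of full total measure.

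We use the orbit-sum idea of [9, 10]. Our series for $C$ is of the type known for invariant densities [11, 12]. Our function $\Phi$ is a relative of the generalized Takagi function in [13], and Lemma 7 is a counting form of the Lasota–Yorke argument [14]. Theorem 5(i) below is the modulus expected from [9].

To our knowledge, the following results are new.

- (i) Under (B), the asymptotic cost of Algorithm 1 is given by one explicit function $C$ at all nondegenerate minimizers, for almost every starting point.
- (ii) This function is almost nowhere differentiable, and its local minimizers, taken jointly in both parameters, are dense.
- (iii) For the quadratic problem at a finite tolerance, we determine the exact growth exponent of the number of disjoint wells.

Nonsmoothness alone does not produce local minima in two variables. To obtain them we control two critical orbits simultaneously.

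Section 2 derives the digit expansion. Section 3 states and proves the theorems. Section 4 evaluates $C$ at a few points, and Section 5 concludes.

*Notation.* The constant $K$ and the constants in $O(\cdot)$ may change from line to line. They are uniform on compact parameter sets unless a parameter has been fixed. We write $\omega(t)=t(1+|\log t|)$. For an interval $I=(x,y)$, $|I|$ is its length and $\Psi[I]=(\Psi(y)-\Psi(x))/(y-x)$. A tilde marks objects belonging to a second parameter value.

## 2. The Trust Region Method as a Digit Expansion

We replace $(\eta_0,\zeta)$ by the smooth coordinates

$$\theta=(a,\beta)=\Big(\frac1{2(1-\eta_0)},\ \frac1\zeta\Big)\in\Theta=(\tfrac12,1)\times(2,\infty),$$

and put $c=1-a$. Define

$$d(y)=\operatorname{sgn}(y)\lfloor |y|+c\rfloor,\qquad Sx=\beta x-d(\beta x),\qquad d_k(x)=d(\beta S^{k-1}x).$$

The function $d$ jumps on $\Gamma=\{\pm(a+i):i=0,1,\dots\}$. The map $S$ is odd, $|Sx|<a$, and $Sx\ge-c$ for $x\ge0$. We have $x=\sum_{k\ge1}d_k(x)\beta^{-k}$, and we call the $d_k(x)$ the *digits* of $x$. With $d=d(y)$, let

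$$J(y)=\int_0^y|d(t)|\,dt=|d|\,y-d\Big(a+\frac{|d|-1}2\Big). \tag{2}$$

Put $a_k=S^ka$, $c_k=S^kc$, and

$$r_k=\beta^{-k}(a_k+c_k),\qquad q_k=\beta^{-k-1}\big(J(\beta a_k)+J(\beta c_k)\big).$$

Since $r_0=1$ and $a_1,c_1\ge-c$,

$$D:=\sum_{k\ge0}r_k\ \ge\ 1-\frac{2c}\beta-\frac{2a}{\beta(\beta-1)}\ \ge\ 1-\frac2\beta>0. \tag{3}$$

We may therefore define

$$m(\theta)=\frac1D\sum_{k\ge0}q_k,\qquad C(\theta)=\frac{1+m(\theta)}{\log\beta}. \tag{4}$$

For $0<\varepsilon<1$, let $\psi_\varepsilon$ be the expectation of $\phi_\varepsilon$ when $f(x)=x^2/2$, $\Delta_0=1$, and $x_0$ is uniform on $(-1,1)$. Put

$$G_n(\theta)=\int_{-c}^a\sum_{k=1}^n|d_k(x)|\,dx .$$

By dominated convergence, $G_n$ is continuous in $\theta$.

**Lemma 3.** *The function $\psi_\varepsilon$ depends only on $\theta$, and*

$$\psi_\varepsilon=n+c+G_{n-1},\qquad n=\lceil\log(1/\varepsilon)/\log\beta\rceil. \tag{5}$$

*Moreover, for every $i\ge1$,*

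$$\sum_{k=0}^{i-1}r_kG_{i-k}=\sum_{k=0}^{i-1}(i-k)q_k. \tag{6}$$

*Proof.* We ignore the countably many $x_0$ for which an iterate is zero. Let $y=-x_k/\Delta_k$, so that $\rho_k=1-1/(2|y|)$. If $|y|\ge a$, the step is accepted and $y$ becomes $y-\operatorname{sgn}y$. Otherwise $y$ becomes $\beta y$. An enlargement requires $|y|\ge1/(2(1-\eta_1))>\beta a$. It never occurs, because $|y|<\beta a$ holds initially and is preserved.

By symmetry we may start with $y$ uniform on $(0,1)$. Before the first rejection, one step is accepted with probability $c$ and none otherwise. At that rejection $y$ is uniform on $(-c,a)$. From one rejection to the next, $y$ becomes $Sy$ and $|d(\beta y)|$ steps are accepted. The tolerance is reached at the $n$th rejection, which gives (5).

Let $g_i(x)=\int_0^x\sum_{k\le i}|d_k(t)|\,dt-G_ix$. This function is odd, $g_i(a)+g_i(c)=0$, and $g_0=0$. We have

$$g_i(x)=\beta^{-1}J(\beta x)-(G_i-G_{i-1})x+\beta^{-1}g_{i-1}(Sx).$$

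Indeed, both sides are continuous and piecewise affine, vanish at 0, and have the same derivative. Iterating and adding the values at $a$ and $c$ gives $\sum_{k<i}r_k(G_{i-k}-G_{i-k-1})=\sum_{k<i}q_k$. Summation over $i$ yields (6). □

## 3. Regularity and Local Minima of the Tuning Objective

**Theorem 4.** *Fix $\Delta_0>0$ and $s$ satisfying (B). Let $f\in C^1(\mathbb R)$ have a Lipschitz second derivative near $x^*$, with $f'(x^*)=0$ and $f''(x^*)>0$. For almost every $x_0$ from which Algorithm 1 generates an infinite sequence converging to $x^*$,*

$$\lim_{\varepsilon\to0}\frac{\phi_\varepsilon}{\log(1/\varepsilon)}=C(\theta).$$

**Theorem 5.** *The function $C$ has the following properties.*

- *(i) On compact subsets of $\Theta$, $|C(\tilde\theta)-C(\theta)|\le K\omega(|\tilde\theta-\theta|)$.*
- *(ii) For every $\beta>2$ and almost every $a\in(1/2,1)$, $C$ is not differentiable at $(a,\beta)$.*
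- *(iii) For every $g\in C^1(\Theta)$, the local minimizers of $C+g$ are dense in $\Theta$.*

**Theorem 6.** *Let $U\ne\emptyset$ be open, with compact closure in $\Theta$. Let $\mathcal N_\varepsilon(U)$ be the largest number of pairwise disjoint wells of $\psi_\varepsilon$ in $U$. Then*

$$\lim_{\varepsilon\to0}\frac{\log\mathcal N_\varepsilon(U)}{\log(1/\varepsilon)}=2.$$

We first establish Lemmas 7–12 and then prove the theorems.

A *word* is a finite string of integers. The *pieces of order $n$* of an open interval $I\subset[-2,2]$ are the components of $\{x\in I:\beta S^kx\notin\Gamma\text{ for }0\le k<n\}$. On a piece, the first $n$ digits are constant and $S^n$ is affine with slope $\beta^n$. Different pieces have different words.

**Lemma 7.** *Let $I\subset[-2,2]$ be an interval and $1/4\ge\tau_0\ge\tau_1\ge\dots\ge0$. Call $e_1\dots e_n$ admissible if, for some $y_0\in I$, the points $y_{k+1}=\beta y_k-e_{k+1}$ satisfy $\operatorname{dist}(\beta y_k,d^{-1}(e_{k+1}))\le\tau_k$ for $k<n$. The number of admissible words is at most*

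$$2^n+K(|I|+\tau_0)\,\beta^n\exp\Big(K\sum_{k<n}\tau_k\Big).$$

*In particular, an open $I$ has at most $2^n+K|I|\beta^n$ pieces of order $n$.*

*Proof.* Let $W_k$ be the number of admissible words of length $k$. For each of them the possible $y_k$ form an interval $I'\subset[-2,2]$. Let $T_k$ be the total length of these intervals.

Every $d^{-1}(e)$ has length at least 1. Hence $\beta I'$ meets at most $2+2\beta|I'|$ of their $\tau_k$-neighborhoods. Adjacent neighborhoods overlap in length $2\tau_k$. Therefore

$$W_{k+1}\le2W_k+2\beta T_k,\qquad T_{k+1}\le\beta T_k+K\tau_kW_k.$$

Put $\kappa=K/(\beta-2)$. Then $T_k+\kappa\tau_kW_k$ grows in one step by a factor of at most $\beta(1+2\kappa\tau_k)$. This bounds $T_k$. Inserting the bound into the first recurrence proves the claim. □

Define

$$B_n(x)=\sum_{k=1}^n(|d_k(x)|-m),\qquad \Phi(x)=\sum_{k\ge0}\beta^{-k}\big(\beta^{-1}J(\beta S^kx)-mS^kx\big).$$

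The function $\Phi$ is odd, and by (4),

$$\Phi(a)+\Phi(c)=0,\qquad \Phi(x)=\beta^{-1}J(\beta x)-mx+\beta^{-1}\Phi(Sx). \tag{7}$$

**Lemma 8.** *The following statements hold.*

- *(i) On $[-2,2]$, $\Phi$ has modulus of continuity $K\omega$. For every interval $I\subset[-2,2]$, $|\int_IB_n|\le K$. In particular, $G_n=nm+O(1)$.*
- *(ii) $|\tilde m-m|+\sup_{[-1,1]}|\tilde\Phi-\Phi|\le K\omega(|\tilde\theta-\theta|)$.*
- *(iii) $m>0$, $\int_{-1}^1B_n^2\le Kn$, and $B_n/n\to0$ almost everywhere on $[-1,1]$.*

*Proof.* (i) As a locally uniform limit of piecewise affine functions, $\Phi$ has one-sided limits. Let $j=\sup_x|\Phi(x\pm)-\Phi(x)|$, which is finite. At a jump of $S$, the value and the one-sided limits of $S$ all lie in $\{a,-c\}$ or all lie in $\{-a,c\}$. By (7), $\Phi$ is constant on each of these pairs. Hence $j\le j/\beta$, and $\Phi$ is continuous.

On a piece $I'$ of order $n$, (7) gives

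$$\Phi[I']=B_n|_{I'}+\Phi[S^nI']. \tag{8}$$

Multiply by $|I'|$, sum over the pieces of $I$, and use Lemma 7:

$$\Big|\,|I|\,\Phi[I]-\int_IB_n\Big|\le K\big((2/\beta)^n+|I|\big).$$

This bounds $\int_IB_n$. Since $|B_n|\le Kn$, taking the least $n$ with $(2/\beta)^n\le|I|$ gives the modulus.

(ii) We may assume that $t=|\tilde\theta-\theta|$ is small. For $|x|\le1$ put

$$E(x)=\Phi(x)-\tilde\beta^{-1}\tilde J(\tilde\beta x)+mx-\tilde\beta^{-1}\Phi(\tilde Sx).$$

Either $|\tilde Sx-Sx|=O(t)$, or these two points lie within $O(t)$ of one of the pairs above. In both cases (7) and (i) give $E=O(\omega(t))$. Iteration yields

$$\Phi(x)-\tilde\Phi(x)=\sum_{k\ge0}\tilde\beta^{-k}\big(E(\tilde S^kx)+(\tilde m-m)\tilde S^kx\big).$$

Adding the values at $\tilde a$ and $\tilde c$ gives $(\tilde m-m)\tilde D=O(\omega(t))$. Both estimates now follow from (3) and the last display.

(iii) If $m\le0$, then (i) shows that $\sum_k|d_k|$ is integrable on $[-1,1]$. This is impossible, since only countably many points have a terminating expansion.

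Write $\xi_i=|d_i|-m$, so that $B_n^2=\sum_{i\le n}(\xi_i^2+2\xi_i\,B_{n-i}\circ S^i)$. There are $O(\beta^i)$ pieces of order $i$. On each, $\xi_i$ is constant and $B_{n-i}\circ S^i$ has integral $O(\beta^{-i})$ by (i). Thus $\int B_n^2\le Kn$.

It follows that $\sum_k(B_{k^2}/k^2)^2$ is integrable, so $B_{k^2}/k^2\to0$ almost everywhere. The increments of $B_n$ are bounded, so $B_n/n\to0$ at the same points. □

Call a piece of order $n\ge1$ *full* if $S^n$ maps it onto one of

$$(-c,a),\qquad(-a,c),\qquad(-a,a). \tag{9}$$

**Lemma 9.** *(i) In every nonempty open interval $I\subset[-2,2]$, the quotients $\Phi[I']$ over full pieces $I'$ are unbounded above and below.*

*(ii) The series $\sum_{k\ge0}r_kz^k$ has no complex zero with $|z|\le1$.*

*Proof.* When a piece is split into pieces of the next order, all but at most two of them are full. Split $I$ repeatedly, setting full pieces aside. After $n$ steps at most $2^n$ pieces remain, each of length at most $2\beta^{-n}$.

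Suppose that $\Psi$ is continuous and has increments $O(n\beta^{-n})$ over pieces of order $n$. Since $\beta>2$, the remaining pieces are negligible, and

$$\Psi[I]\in\overline{\operatorname{conv}}\,\{\Psi[I']:I'\text{ is a full piece of }I\}. \tag{10}$$

(i) By (8), statement (10) applies to $\Phi$. Near 0 we have $\Phi(x)=-mx+\beta^{-1}\Phi(\beta x)$ with $m>0$, so $\Phi$ is not affine there. Hence there is $\gamma>0$ such that each interval in (9) has a subinterval whose quotient exceeds its own by at least $2\gamma$.

By (10) and (8), every interval therefore has a subinterval whose quotient is larger by at least $\gamma$. Repeating this step and applying (10) once more gives unboundedness above. Unboundedness below follows in the same way.

(ii) Suppose that $z$ is such a zero. Then $z\ne1$ by (3). The function $\Psi(x)=\sum_{k\ge0} z^k\beta^{-k}S^kx$ is odd and satisfies

$$\Psi(a)+\Psi(c)=0,\qquad\Psi(x)=x+z\beta^{-1}\Psi(Sx).$$

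It is continuous by the argument of Lemma 8(i), and (10) applies to it.

Put $t(I)=\Psi[I]-1/(1-z)$. On a piece of order $n$ we have $t(I')=z^nt(S^nI')$. Let $I_0$ be an interval in (9) with the largest $|t|$. Then $t(I_0)\neq0$, because $t((-c,a))=-1/(1-z)$. By (10), $|t(I)|\le|t(I_0)|$ for every $I$.

For any partition of $I_0$ into intervals, $t(I_0)$ is a weighted mean of their values of $t$. Strict convexity of the disc forces $t(I)=t(I_0)$ for all $I\subset I_0$. A small interval around 0 now gives $t(I_0)=z\,t(I_0)$, a contradiction. □

We next vary the parameter. Let $\mu_k(\theta)=\operatorname{dist}(\{\beta a_k,\beta c_k\},\Gamma)$. Call $\theta$

- *$(N,\delta)$-safe* if $\mu_k>3\delta\beta^{k+1-N}$ for $0\le k<N$;
- *$M$-balanced* if $\mu_k\ge1/M$ and $|B_k(a)|,|B_k(c)|\le M$ for all $k$.

Put $t=|\tilde\theta-\theta|$. If the first $k$ digits agree, induction gives $|\tilde\beta\tilde a_k-\beta a_k|\le2\beta^{k+1}t$, and likewise for $c$. The points of $\Gamma$ move by at most $t$. Consequently,

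$$\theta\text{ is }(N,\delta)\text{-safe}\ \Longrightarrow\ \text{the first }N\text{ digits of }\tilde a\text{ and }\tilde c\text{ are constant for }|\tilde\theta-\theta|\le\delta\beta^{-N}. \tag{11}$$

An $M$-balanced parameter is $(N,1/(4M))$-safe for every $N$. By (11) and the continuity of $m$, the $M$-balanced parameters form a closed subset of $\Theta$.

**Lemma 10.** *(i) For large $n$, the parameters in a square of side $1/n$ containing $\theta$ produce at most $K\beta^n/n$ words $\tilde d_1(\tilde a)\dots\tilde d_n(\tilde a)$. The same holds for $\tilde c$.*

*(ii) For every $\beta>2$ and almost every $a$, there is $\delta>0$ such that $(a,\beta)$ is $(N,\delta)$-safe for infinitely many $N$.*

*Proof.* (i) Let $(e_k)$ be the digits of $\tilde a$ at $\tilde\theta$, and put $y_k=\sum_{i>k}e_i\beta^{k-i}$. Then $y_k=\tilde a_k+O(1/n)$ uniformly in $k$. The word is thus admissible in Lemma 7, with $\tau_k=K/n$ and an interval around $a$ of length $O(1/n)$. The argument for $\tilde c$ is identical.

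(ii) Fix $\beta$ and a compact interval of values of $a$. The conditions that define a word are affine in $a$. By (i), the interval splits into $O(\beta^N)$ subintervals on which the first $N$ digits of $a$ and $c$ are constant.

On a subinterval, and for $k<N$, each difference $\beta a_k\pm(a+i)$ or $\beta c_k\pm(a+i)$ is affine in $a$ and does not change sign. Its slope has modulus at least $\beta^{k+1}/2$. Points farther than $6\delta\beta^{-N}$ from the endpoints are therefore safe, and the unsafe points have measure $O(\delta)$. By Fatou's lemma, the same bound holds for the points that are unsafe for all large $N$. Let $\delta\to0$. □

With the digits held fixed, $\beta^{-k}a_k=a-\sum_{i\le k}d_i(a)\beta^{-i}$ is a smooth function of $\theta$. Its first and second derivatives are bounded uniformly in $k$, and likewise for $\beta^{-k}c_k$. Since $\sum_i i\,d_i(x)\beta^{-i}=\sum_{i\ge0}\beta^{-i}S^ix$, the two gradients are, up to $O((k+1)\beta^{-k})$,

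$$v=\Big(1,\ \sum_{i\ge0}\beta^{-i-1}a_i\Big),\qquad w=\Big(-1,\ \sum_{i\ge0}\beta^{-i-1}c_i\Big). \tag{12}$$

These vectors are independent, because $\det(v,w)=D/\beta>0$. The next lemma shows that, under magnification, the objective looks like a sum of two copies of $\Phi$ in the corresponding coordinates.

**Lemma 11.** *Fix $\alpha,\delta>0$. Let $\theta_j\to\theta\in\Theta$, with $\mu_k(\theta)>0$ for all $k$. Suppose that $\theta_j$ is $(N_j,\delta)$-safe, $N_j\to\infty$, $(a_{N_j},c_{N_j})(\theta_j)\to(\bar x,\bar y)$, and $n_j\ge(1+\alpha)N_j$. With $\Phi,v,w,D$ taken at $\theta$, put*

$$F(h)=\Phi(\bar x+v\cdot h)-\Phi(\bar x)+\Phi(\bar y+w\cdot h)-\Phi(\bar y).$$

*There are linear forms $\ell_j$ such that, uniformly for $|h|\le\delta$,*

$$\frac{\beta_j^{N_j}}{n_j-N_j}\Big(G_{n_j}(\theta_j+\beta_j^{-N_j}h)-G_{n_j}(\theta_j)\Big)=\ell_j(h)+\frac{F(h)}D+o(1). \tag{13}$$

*If all $\theta_j$ are $M$-balanced, the $\ell_j$ are bounded. The same conclusions hold with the left side replaced by $\beta_j^{N_j}\big(m(\theta_j+\beta_j^{-N_j}h)-m(\theta_j)\big)$.*

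*Proof.* We drop the index $j$. Unmarked objects other than $F$ now belong to $\theta_j$, and objects with a tilde to $\theta_j+\beta^{-N}h$. Write $\hat X=\beta^N(\tilde X-X)$. Subtracting two copies of (6) gives

$$\sum_{k<i}\tilde r_k\hat G_{i-k}=R_i:=\sum_{k<i}\Big[(i-k)(\hat q_k-m\hat r_k)-\big(G_{i-k}-(i-k)m\big)\hat r_k\Big]. \tag{14}$$

The factors $G_{i-k}-(i-k)m$ are bounded and do not depend on $h$.

*Terms with $k<N$.* By (11) the relevant digits are fixed. Thus $\hat q_k=\nabla q_k\cdot h+O(\beta^{-N})$, and likewise for $\hat r_k$. By (2) and (12),

$$\nabla q_k-m\nabla r_k=(|d_{k+1}(a)|-m)\,v+(|d_{k+1}(c)|-m)\,w+O((k+1)\beta^{-k}).$$

These terms contribute $\lambda_i(h)+O(iN\beta^{-N})$ to $R_i$, where $\lambda_i$ is linear and $\|\lambda_i\|=O(iN)$. In the balanced case, summation by parts gives $\|\lambda_i\|=O(i)$.

*Terms with $k\ge N$.* Here $\hat q_k,\hat r_k=O(2^{N-k})$. These terms contribute

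$$(i-N)_+\sum_{k\ge N}(\hat q_k-m\hat r_k)+O(1).$$

At every parameter, $\sum_{k\ge N}(q_k-mr_k)=\beta^{-N}(\Phi(a_N)+\Phi(c_N))$. Moreover,

$$(\tilde\beta/\beta)^N\to1,\qquad\tilde a_N=a_N+v\cdot h+o(1),\qquad\tilde c_N=c_N+w\cdot h+o(1).$$

Every $a_k$ and $c_k$ is continuous at $\theta$, because all $\mu_k(\theta)$ are positive. Hence $v$ and $w$ converge to their values at $\theta$. With Lemma 8(ii), the last sum tends to $F(h)$. Uniformly for $i\le n$, we obtain

$$R_i=\lambda_i(h)+(i-N)_+F(h)+o(n).$$

*Inversion.* At $\theta$, the series $\sum r_kz^k$ is analytic for $|z|<2$. By Lemma 9(ii), the sequence $r(\theta)$ has a convolution inverse in $\ell^1$, whose terms sum to $1/D(\theta)$.

Both $r$ and $\tilde r$ converge to $r(\theta)$ in $\ell^1$, and $\|\tilde r-r\|_1=O(N\beta^{-N})$. Their inverses $\nu$ and $\tilde\nu$ therefore converge in $\ell^1$ to the inverse of $r(\theta)$, and $\|\tilde\nu-\nu\|_1=O(N\beta^{-N})$. From (14),

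$$\hat G_n=\sum_{k<n}\tilde\nu_kR_{n-k}=\sum_{k<n}\nu_k\lambda_{n-k}(h)+F(h)\sum_{k<n}\nu_k(n-N-k)_++o(n).$$

Dividing by $n-N\ge\alpha n/(1+\alpha)$ gives (13) and the bound on $\ell_j$.

For the statement about $m$, take $n\ge N\beta^N$. Lemma 8 gives $\hat G_n=n\hat m+O(\beta^N)$ and $\hat m=O(N)$. Hence $\hat G_n/(n-N)=\hat m+o(1)$. □

A large linear term in (13) could hide the minima of $F$. We therefore need many balanced parameters.

**Lemma 12.** *Let $U\subset\Theta$ be nonempty and open, and let $\alpha>0$. There are $M$ and a compact set $\Lambda\subset U$ of $M$-balanced parameters such that, for all small $t$, $\Lambda$ contains at least $t^{-2+\alpha}$ points at mutual distances greater than $t$.*

*Proof.* By Lemma 10(ii), choose $\theta\in U$ that is $(N,\delta)$-safe along a sequence $N\to\infty$ for which $(a_N,c_N)\to(\bar x,\bar y)$. Unmarked objects belong to this $\theta$. We will prescribe two digit sequences and then solve for the parameter that produces them.

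*Step 1: a supply of words.* Let $V=[-c/2,c/2]$. A word of length $n$ *leads from* an open interval $I$ if it belongs to a piece of $I$ whose image under $S^n$ contains $V$. By Lemma 9(i), some word leads from every interval.

A *loop* is a word leading from the interior of $V$. Strings of zeros are loops. A word leading from $I$, followed by a loop, still leads from $I$.

The *weight* of a word $e_1\dots e_n$ is $\sum_k(|e_k|-m)$. Lemma 9(i) and (8) provide a loop $P$ of positive weight. The string $Z$ of zeros of the same length has negative weight.

Let $L$ be large. The interior of $V$ has $O(\beta^L)$ pieces of order $L$. Those whose images are shorter than a suitable constant $\delta_1>0$ cover at most a quarter of $V$. By Lemma 8(iii), those with $|B_L|>K\sqrt L$ cover at most another quarter, for a suitable $K$. Each piece has length at most $2\beta^{-L}$, so at least $c\beta^L/4$ pieces remain.

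Each remaining image contains one of finitely many fixed intervals. Choose a word leading from each of these intervals, pad these words with zeros to a common length, and append them. We obtain a family $\mathcal L$ of at least $c\beta^L/4$ loops. They have a common length $L+O(1)$ and weights $O(\sqrt L)$.

*Step 2: from sequences to parameters.* For a small $\delta_2>0$, choose two words of equal length leading from the $\delta_2$-neighborhoods of $\bar x$ and $\bar y$. Follow each by any infinite concatenation of loops from $\mathcal L\cup\{P,Z\}$.

By nested compact intervals, the results are the digit sequences of points $x,y$ in these neighborhoods. Only finitely many words are used. Hence all $\beta S^kx$ and $\beta S^ky$ keep a positive distance from $\Gamma$ that does not depend on the concatenations.

Take a large $N_0$ from the safe sequence. Prefix the first $N_0$ digits of $a$ and of $c$, respectively, to obtain sequences $(e_k)$ and $(e_k')$. The function $H(b)=\sum_k(e_k+e_k')b^{-k}$ satisfies

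$$H(\beta)=1+O(\delta_2\beta^{-N_0}),\qquad H'(\beta)=-D/\beta+O(N_0\beta^{-N_0}),$$

and $H''$ is uniformly bounded near $\beta$. So $H'\le-D/(2\beta)$ on a fixed neighborhood of $\beta$, and $H=1$ has a unique root $\tilde\beta$ there.

Put $\tilde a=\sum e_k\tilde\beta^{-k}$, so that $\tilde c=\sum e_k'\tilde\beta^{-k}$. If $\delta_2$ was chosen small enough, then $|\tilde\theta-\theta|\le\delta\beta^{-N_0}/2$.

By (11), the first $N_0$ digits of $\tilde a$ and $\tilde c$ are the prescribed ones. The estimate preceding (11) also gives $\tilde\mu_k\ge\mu_k/2$ for $k<N_0$. For $k\ge N_0$, the tail $\sum_{i>k}e_i\tilde\beta^{k-i}$ is within $O(\beta^{-N_0})$ of $S^{k-N_0}x$, and likewise for $y$. For large $N_0$, induction shows that all digits of $\tilde a$ and $\tilde c$ are the prescribed ones, with a uniform positive lower bound on $\tilde\mu_k$.

Two consequences will be used. If two pairs of sequences agree in their first $N$ places, their parameters are $O(2^{-N})$ apart, by the bound on $H'$. If they differ within these places, (11) shows that their parameters are more than $\kappa\bar\beta^{-N}$ apart. Here $\bar\beta=\beta+\delta\beta^{-N_0}$, and $\kappa>0$ does not depend on $N$ or on the sequences.

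*Step 3: balancing.* We build both concatenations in rounds. At the start of round $j$, let $N^{(j)}$ be the current length of the sequences. Let $m_j$ be the value of $m$ at the parameter obtained by completing both sequences with zeros. Within this round, compute weights with $m_j$.

Append an arbitrary member of $\mathcal L$ to each sequence. Then append $T$ further words to each, taking $P$ whenever its total weight is negative and $Z$ otherwise.

For large $N_0$, all $m_j$ are close to $m$. The weights of $P$ and $Z$ then keep their signs and stay away from zero, and the weights in $\mathcal L$ remain $O(\sqrt L)$. A fixed $T=O(\sqrt L)$ thus ensures the following: the absolute total weight at the end of a round is at most the larger of its value at the start and a constant.

By Lemma 8(ii), replacing $m_j$ by $m_{j+1}$, or by the final value $\tilde m$, changes this weight by $O\big((N^{(j)})^22^{-N^{(j)}}\big)$. These errors are summable, and the rounds have a fixed length. All resulting parameters are therefore $M$-balanced for one $M$. Let $\Lambda$ be their closure, which lies in $U$ for large $N_0$.

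Each round adds $L+O(\sqrt L)$ digits and offers at least $(c\beta^L/4)^2$ choices. Choose $L$, and then $N_0$, so large that

$$\frac{2\log(c\beta^L/4)}{(L+O(\sqrt L))\log\bar\beta}>2-\alpha.$$

The separation estimate of Step 2 completes the proof. □

*Proof of Theorem 4.* At every iterate, a sufficiently short step is accepted. So there are infinitely many accepted steps, and their lengths tend to zero. It follows that $\Delta_k\to0$ and that there are infinitely many rejections.

Put $u_k=|x^*-x_k|/\Delta_k$. For large $k$ the step points toward $x^*$, and Taylor's theorem gives

$$1-\rho_k=\frac{1+O(\Delta_k+|x_k-x^*|)}{2u_k}.$$

At a late rejection, $u_k\le a+o(1)$. Until the next rejection we then have $u_k\le\beta a+o(1)$, so (B) excludes enlargements. From then on, steps are accepted if $u_k>a+K\Delta_k$ and rejected if $u_k<a-K\Delta_k$. An accepted step that overshoots $x^*$ is followed by a rejection, because $c<a$.

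Let $y_0,y_1,\dots$ be the values of $(x^*-x_k)/\Delta_k$ at successive rejections, starting from a sufficiently late one. Then $y_{i+1}=\beta y_i-e_{i+1}$, where $|e_{i+1}|$ counts the accepted steps in between. The words $e_1\dots e_i$ are admissible in Lemma 7, with $I=[-1,1]$ and $\tau_i=\beta^{-i}/4$.

If $e_{i+1}\ne d(\beta y_i)$, then $\beta y_i$ lies within $\tau_i$ of $\Gamma$. For each of the $O(\beta^i)$ admissible words, this confines $y_0$ to a set of measure $O(\tau_i\beta^{-i})$. By the Borel–Cantelli lemma, $y_{i+1}=Sy_i$ for all large $i$, unless $y_0$ lies in a fixed null set.

Every $y_i$ has the form $(x^*-x_0-t)/\Delta$, with $(t,\Delta)$ in a fixed countable set. For almost every $x_0$, all these numbers avoid both that null set and the exceptional set of Lemma 8(iii). The $n$th rejection then occurs at iteration $(1+m)n+o(n)$. The tolerance is reached at $n=\log(1/\varepsilon)/\log\beta+O(1)$, which proves the theorem. □

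*Proof of Theorem 5.* Part (i) follows from Lemma 8(ii).

For (ii), take $\theta$ as in Lemma 10(ii), and apply Lemma 11 with $\theta_j=\theta$ along a subsequence. If $m$ were differentiable at $\theta$, then $F$ would be a uniform limit of linear forms, and hence linear. This contradicts Lemma 9(i), since $v$ and $w$ are independent.

For (iii) we use the following fact.

$(*)$ *Let continuous functions on the disc $|h|\le\delta$ have the form $\ell_j+\gamma F+o(1)$, with $\gamma>0$ and bounded linear forms $\ell_j$. Along a subsequence, they have a well in any prescribed nonempty open subset of the disc.*

To see this, pass to a subsequence on which $\ell_j$ converges. In the coordinates $\xi_1=v\cdot h$, $\xi_2=w\cdot h$, the limit function is $F_1(\xi_1)+F_2(\xi_2)$. By Lemma 9(i), each $F_i$ has difference quotients of both signs in every interval. Every interval thus contains points $t_1<t_2<t_3<t_4$ with $F_i(t_2)<F_i(t_1)$ and $F_i(t_3)<F_i(t_4)$. A product of two such intervals $[t_1,t_4]$ is a well of the limit. It remains a well under small continuous perturbations, which proves $(*)$.

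By Lemma 12, any open set contains a balanced parameter $\theta$. By Lemma 11, along a subsequence of $N$, the functions

$$\beta^N\big((C+g)(\theta+\beta^{-N}h)-(C+g)(\theta)\big)$$

have the form in $(*)$, with $\gamma=1/(D\log\beta)$. So $C+g$ has wells, and hence local minimizers, arbitrarily close to $\theta$. □

*Proof of Theorem 6. Lower bound.* Fix $\alpha\in(0,1)$. Take $\Lambda$ and $M$ from Lemma 12, and put $\delta=1/(4M)$. For $\theta\in\Lambda$, let

$$N=\lfloor(1-\alpha)\log(1/\varepsilon)/\log\beta\rfloor.$$

We claim that for all small $\varepsilon$ and all $\theta\in\Lambda$, the disc of radius $\delta\beta^{-N}$ about $\theta$ contains a well of $\psi_\varepsilon$.

Otherwise, take counterexamples with $\varepsilon_j\to0$ for which $\theta_j$ and $(a_N,c_N)$ converge. Over the disc, $\log(1/\varepsilon_j)/\log\beta$ varies by $o(1)$. The integer $n$ in (5) is thus constant on the upper or on the lower open half-disc. After passing to a subsequence, it is always the same half.

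On that half, $\psi_{\varepsilon_j}=n+c+G_{n-1}$ with $n-1\ge(1+\alpha)N$. Lemma 11 and $(*)$ produce a well there, which is a contradiction.

The discs have radius $O(\varepsilon^{1-\alpha})$ and lie in $U$ for small $\varepsilon$. Lemma 12 now shows that the lower limit in the theorem is at least $(1-\alpha)(2-\alpha)$. Let $\alpha\to0$.

*Upper bound.* Put $\bar n=\lceil\log_2(1/\varepsilon)\rceil$ and cover $U$ by $O(\bar n^2)$ squares of side $1/\bar n$. Divide each square into sets $X$ according to the value of $n$ in (5) and the first $n$ digits of $a$ and $c$. Since $n\le\bar n$ and $\beta^n=O(1/\varepsilon)$, Lemma 10(i) shows that there are at most $\bar n^{O(1)}\varepsilon^{-2}$ such sets.

In the variables $(a,\zeta)$, each $X$ is defined by $O(\bar n)$ polynomial inequalities of degree $O(\bar n)$. By (2), (5), and (6), $\psi_\varepsilon|_X$ is a polynomial of degree $O(\bar n)$. Its set of local minimizers relative to $X$ is described by a quantified formula in five real variables.

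In a fixed number of variables, $O(\bar n)$ polynomials of degree $O(\bar n)$ have an adapted cylindrical decomposition with $\bar n^{O(1)}$ connected cells [15, Chapters 5 and 11]. The set of local minimizers is therefore a union of $\bar n^{O(1)}$ connected sets $Y$. A function on a subset of the plane takes only countably many values at its local minimizers. By continuity on $X$, $\psi_\varepsilon$ is constant on each $Y$.

A minimizer of a well $Q$ lies in some $Y$. This $Y$ cannot meet the boundary of $Q$, so $Y\subset Q$. Disjoint wells thus contain different sets $Y$, and $\mathcal N_\varepsilon(U)\le\bar n^{O(1)}\varepsilon^{-2}$. □

*Remark 13.* The wells constructed above lie where $n$ is constant, so they are not caused by the jumps of the stopping rule. Under (B), $\psi_\varepsilon$ does not depend on $\eta_1$ or $\varsigma$. Each well therefore also gives a nonstrict local minimizer of the four-parameter problem.

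## 4. Numerical Examples

Table 1 lists values of (4). In the first, third, and fourth rows, $a_1=-c_1$. Then $r_k=q_k=0$ for $k\ge1$, and the values are exact. The second row is obtained by truncating the series.

The first row corresponds to the classical choice $(1/4,3/4,1/2,2)$, which lies on the boundary of (B). The proof of Lemma 3 still applies there and gives $\psi_\varepsilon=4n/3$.

Table 1: Evaluations per unit of $\log(1/\varepsilon)$.

| $(\eta_0,\zeta)$ | $m$ | $C$ |
|---|---|---|
| $(1/4,\,1/2)$, classical | $1/3$ | $4/(3\log2)\approx1.92$ |
| $(0.238721,\,0.352533)$, from [1] | $\approx0.68$ | $\approx1.61$ |
| $(1/4,\,1/3)$ | $2/3$ | $5/(3\log3)\approx1.52$ |
| $(1/6,\,1/5)$ | $6/5$ | $11/(5\log5)\approx1.37$ |

In this setting the tuned values of [1] improve on the classical ones, although they are not optimal.

## 5. Conclusion

We have described the tuning objective of the basic trust region method with linear models in one variable, under Assumption (B).

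- (i) Its high-accuracy limit $C$ is the same at all nondegenerate minimizers, for almost every starting point.
- (ii) This limit violates Assumption (A1) of [1] on every open set. Its local minimizers are dense, and they remain dense after any $C^1$ function is added.
- (iii) At tolerance $\varepsilon$, the exact average on $x^2/2$ has $\varepsilon^{-2+o(1)}$ disjoint wells. Local optimality therefore says little about the quality of a tuned parameter.
- (iv) Approximate tuning remains possible, since Theorem 5(i) shows that narrow wells of $C$ are shallow. The results do not cover general multivariate problems, quadratic models, or parameters for which the radius keeps being enlarged.
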